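# Posterior Sampling Regret via Hoeffding's Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Cai, Namkoong and Russo bound the regret of posterior sampling via autoregressive generation (PS-AR) by the usual Thompson sampling term plus a penalty for excess pretraining loss. We give a short proof of this bound, with its stated constants and for an arbitrary sequence model. Both terms follow from Hoeffding's lemma and Jensen's inequality. The main step attaches one martingale to each action and evaluates it at the best action, which replaces the information-ratio analysis. The proof needs no mutual information, no chain rule for divergences and no regret bound in a simulated environment. Avoiding the simulator also closes a gap in the original argument for non-exchangeable models.

## 1 Introduction

A sequence model can drive exploration by filling in the outcomes an agent has not seen and recommending the action that looks best in the completed table. Zhang et al. [1] call this algorithm PS-AR. Their main result, Corollary 1 of [1], says that a small prediction loss guarantees small regret. This paper gives an elementary proof of that result.

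**The Existing Proof.** The argument of [1] has two stages, which its extended version [2] retains. An auxiliary transfer theorem first moves the problem into an environment simulated by the learned model. The information-theoretic analysis of Russo and Van Roy [4] is then invoked to bound the regret there.

**Our Proof.** We measure regret only in the true environment. For each action, we add up its centered observed rewards, dividing each by the larger of two probabilities: that the action is played, and that it is best. At the best action, this martingale dominates the expected regret, up to the discrepancy between the two probabilities. A union bound over actions controls the martingale, and a likelihood ratio controls the discrepancy.

## 2 Problem formulation

**Online Decision-Making Problem.** There are $K$ actions and $T$ rounds. Action $a$ has attributes $Z^{(a)}$ and a row of potential outcomes $Y^{(a)}=(Y^{(a)}_1,\dots,Y^{(a)}_T)$. The pairs $(Z^{(a)},Y^{(a)})$ are i.i.d. across actions. Given its attributes, a row has density $p^*(\cdot\mid Z^{(a)})$, which is *exchangeable*: permuting the entries leaves it unchanged. Densities are taken with respect to the $T$-fold product of a fixed $\sigma$-finite measure, so discrete outcomes are included.

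Rewards are $r_t(a)=R(Y_t^{(a)})\in[0,1]$ for a known function $R$. In round $t$ the agent chooses $A_t$ and sees $Y_t^{(A_t)}$. The history $\mathcal H_t$ consists of all attributes $Z$ and the first $t$ actions and observations. A policy $\pi$ chooses $A_t$ using $\mathcal H_{t-1}$ and fresh randomness, so $A_t$ is independent of the table $Y$ given $\mathcal H_{t-1}$.

Let $A^*$ be the action with the largest total reward, with ties broken by a fixed rule. The per-round regret is

$$\Delta(\pi;p^*)=\frac1T\sum_{t=1}^T\mathbb E\big[r_t(A^*)-r_t(A_t)\big].$$

**Sequence Model and Algorithm.** A sequence model $p_\theta$ specifies the law of the next outcome given the attributes and any list of earlier outcomes. It need not be exchangeable. Its loss is $\ell_T(p_\theta)=-\mathbb E\log p_\theta(Y^{(a)}\mid Z^{(a)})$, and its excess loss is

$$\varepsilon=\ell_T(p_\theta)-\ell_T(p^*)=\mathbb E\log\frac{p^*(Y^{(a)}\mid Z^{(a)})}{p_\theta(Y^{(a)}\mid Z^{(a)})}.$$

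We assume $\varepsilon<\infty$, since otherwise there is nothing to prove.

In each round, PS-AR lists each action's observed outcomes in the order they were seen. It extends each list to length $T$ by sampling from $p_\theta$, independently across actions. It then plays the action with the largest completed total reward, using the same tie-breaking rule as $A^*$.

## 3 Regret via Hoeffding's Lemma

Define

$$\alpha_t(a)=\mathbb P(A^*=a\mid\mathcal H_{t-1}),\qquad \beta_t(a)=\mathbb P(A_t=a\mid\mathcal H_{t-1}),\qquad \delta_t=\sum_a\big(\alpha_t(a)-\beta_t(a)\big)^+ .$$

Thus $\delta_t$ is the total variation distance between $\alpha_t$ and $\beta_t$. It vanishes for exact Thompson sampling.

Hoeffding's lemma [7] states that if $U$ has mean zero and takes values in an interval of length $c$, then

$$\mathbb E\exp(\lambda U-\lambda^2c^2/8)\le1\qquad\text{for all real }\lambda. \tag{1}$$

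(The second derivative of $\log\mathbb E e^{\lambda U}$ is the variance of a distribution on that interval, so it is at most $c^2/4$.) The following lemma turns bounds of this form into square roots.

**Lemma 1.** *Let $X$, $V\ge0$ and $C$ be integrable random variables with $\mathbb E\exp(\lambda X-\lambda^2V/8-C)\le1$ for all $\lambda>0$. Then $\mathbb EX\le\sqrt{\mathbb EV\cdot\mathbb EC/2}$.*

We apply it twice. Taking $C=\log K$ gives the cost of exploration.

**Lemma 2.** *For any policy $\pi$,*

$$\Delta(\pi;p^*)\le\sqrt{\frac{K\log K}{2T}}+\frac1T\sum_{t=1}^T\mathbb E\delta_t .$$

Taking $C$ to be a log likelihood ratio gives the cost of an imperfect model.

**Lemma 3.** *Under PS-AR, $\mathbb E\delta_t\le\sqrt{K\varepsilon/2}$ for every $t$.*

Substituting Lemma 3 into Lemma 2 proves the result.

**Theorem 1** (Corollary 1 of [1]). *For every sequence model $p_\theta$,*

$$\Delta\big(\pi_{\text{PS-AR}}(p_\theta);p^*\big)\le\underbrace{\sqrt{\frac{K\log K}{2T}}}_{\text{Cost of exploration}}+\underbrace{\sqrt{\frac K2\big\{\ell_T(p_\theta)-\ell_T(p^*)\big\}}}_{\text{Cost of model error}} .$$

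Appendix A contains the complete proofs of the three lemmas. The later appendices are not needed for the theorem.

**Advantages of the Martingale Approach.** The proof in [1] imports two propositions from [4]. One bounds the information ratio, by expanding mutual information into divergences and applying Pinsker's inequality and Cauchy–Schwarz. The other sums over time, using the chain rule for mutual information, Cauchy–Schwarz again and an entropy bound. Here both are replaced by the fact that one nonnegative term is at most the sum of all $K$ terms.

The same martingale also handles inexact sampling, so no transfer theorem is needed. What we keep from [1] is the idea of listing observed outcomes first, under which PS-AR samples from its own model's posterior. That fact is proved within Lemma 3.

## A Theoretical Results

### A.1 Proof of Lemma 1

By Jensen's inequality, $\lambda\,\mathbb EX\le\mathbb EC+\lambda^2\,\mathbb EV/8$. Letting $\lambda\to0$ shows that $\mathbb EC\ge0$. Now divide by $\lambda$ and take the infimum over $\lambda>0$. $\square$

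### A.2 Cost of exploration: proof of Lemma 2

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_{t-1}]$, $m_t(a)=\mathbb E_t\,r_t(a)$ and $u_t(a)=\mathbb E_t[r_t(a)\mid A^*=a]$. With the convention $0/0=0$, set

$$w_t(a)=\frac{\mathbb 1\{A_t=a\}}{\max\{\alpha_t(a),\beta_t(a)\}},\qquad \xi_t(a)=w_t(a)\big(r_t(a)-m_t(a)\big).$$

Let $S(a)=\sum_t\xi_t(a)$ and $V(a)=\sum_t w_t(a)^2$.

Given the history, $A_t$ is independent of the table, so the event $A_t=A^*=a$ has probability $\alpha_t(a)\beta_t(a)$. Suppressing $t$ and $a$ inside sums, we get

$$\mathbb E_t\big[w_t(A^*)^2\big]=\sum_a\frac{\alpha\beta}{\max\{\alpha,\beta\}^2}\le K, \tag{2}$$

$$\mathbb E_t\big[\xi_t(A^*)\big]=\sum_a\min\{\alpha,\beta\}\,(u-m)\ \ge\ \sum_a\alpha u-\delta_t-\sum_a\beta m\ =\ \mathbb E_t\big[r_t(A^*)-r_t(A_t)\big]-\delta_t . \tag{3}$$

The inequality in (3) uses $\min\{\alpha,\beta\}=\alpha-(\alpha-\beta)^+\le\beta$, together with $u\le1$ and $m\ge0$. By (2), both $V(A^*)$ and $S(A^*)$ are integrable.

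For fixed $a$, the increment $\xi_t(a)$ is determined by $\mathcal H_t$, because it vanishes unless $a$ is played. Given $(\mathcal H_{t-1},A_t)$, it has mean zero and lies in an interval of length $w_t(a)$. Applying (1) round by round gives $\mathbb E\,e^{\lambda S(a)-\lambda^2V(a)/8}\le1$. Hence

$$\mathbb E\,e^{\lambda S(A^*)-\lambda^2V(A^*)/8}\le\sum_a\mathbb E\,e^{\lambda S(a)-\lambda^2V(a)/8}\le K .$$

Since $\mathbb EV(A^*)\le KT$ by (2), Lemma 1 with $C=\log K$ yields $\mathbb ES(A^*)\le\sqrt{KT\log K/2}$. Summing (3) gives $T\Delta(\pi;p^*)\le\mathbb ES(A^*)+\sum_t\mathbb E\delta_t$, which completes the proof. $\square$

### A.3 Cost of model error: proof of Lemma 3

Fix $t$. In each row of $Y$, move the entries seen before round $t$ to the front, preserving time order among the seen entries and among the unseen ones. Call the result $\tilde Y$. This reordering does not change $A^*$. Given $Z$, the pair $(A_{1:t-1},\tilde Y)$ has density

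$$\prod_{s<t}\beta_s(a_s\mid h_{s-1})\ \prod_a p^*\big(y^{(a)}\mid Z^{(a)}\big), \tag{4}$$

where $h_s$ is the history produced by playing $a_1,\dots,a_s$ and reading each row of $y$ from the left. Indeed, before reordering, the joint density is the product of the action probabilities and the row densities. For fixed actions, the reordering is a fixed permutation of each row, which preserves both $p^*$ and the reference measure.

Define $\mathbb Q$ by replacing $p^*$ with $p_\theta$ in (4), keeping the law of $Z$. We use two properties of the first product in (4).

- *It sums to one over action sequences, for each $y$.* To see this, sum over the last action first. So $\mathbb Q$ is a probability measure, and $(Z,\tilde Y)$ has the same law as $(Z,Y)$ under $\mathbb P$. The log likelihood ratio
$$C=\sum_a\log\frac{p^*(\tilde Y^{(a)}\mid Z^{(a)})}{p_\theta(\tilde Y^{(a)}\mid Z^{(a)})}$$
therefore has $\mathbb EC=K\varepsilon$.

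- *It involves no unseen entry.* So under $\mathbb Q$, given $\mathcal H_{t-1}$, the rows are completed independently by $p_\theta$, exactly as in PS-AR. Therefore $\mathbb Q(A^*=a\mid\mathcal H_{t-1})=\beta_t(a)$.

Regard $B=\{a:\alpha_t(a)>\beta_t(a)\}$ as a fixed function of the history, and put

$$X=\mathbb 1\{A^*\in B\}-\sum_{a\in B}\beta_t(a).$$

Then $\mathbb EX=\mathbb E\delta_t$. Under $\mathbb Q$, given the history, $X$ has mean zero and lies in an interval of length one. A change of measure and (1) give

$$\mathbb E\,e^{\lambda X-\lambda^2/8-C}\le\mathbb E_{\mathbb Q}\,e^{\lambda X-\lambda^2/8}\le1 .$$

Lemma 1 with $V=1$ yields $\mathbb E\delta_t\le\sqrt{K\varepsilon/2}$. $\square$

## B Why Avoid the Simulator?

Let $\Delta(\pi;p_\theta)$ denote the regret when rows are drawn from $p_\theta$ and the $k$th play of an action reveals its $k$th entry [1, Definition 1]. Passing through this quantity causes two difficulties in the text of [1].

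**Simulated regret need not be small.** Appendix E.6 of [1] asserts that PS-AR satisfies $\Delta(\pi;p_\theta)\le\sqrt{K\log K/(2T)}$ for every model. This can fail when $p_\theta$ is not exchangeable.

Take $K=2$, $T$ even and $R(y)=y$. Let a row consist of $T/2$ zeros followed by $T/2$ copies of one fair bit. The best row average has expectation $3/8$. At most one action is played more than $T/2$ times, and its identity is settled before either bit is seen. Every policy therefore has expected average reward at most $1/4$. So $\Delta(\pi;p_\theta)\ge1/8$, which exceeds the asserted bound for $T\ge46$.

**The transfer step drops a factor of two.** The auxiliary Theorem 1 of [1] states that $\Delta(\pi;p^*)\le\Delta(\pi;p_\theta)+\sqrt{K\varepsilon/2}$. Its proof bounds the realized regret $g$ in $[-1,1]$, but uses the Pinsker constant for an interval of length one. As written, it supports the penalty $\sqrt{2K\varepsilon}$.

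Lemma 1 recovers that much. Use (4) with $t=T+1$ and the policy $\pi$, and take $X=g-\mathbb E_{\mathbb Q}g$ and $V=4$.

Neither difficulty arises in Appendix A. Regret is never evaluated under $p_\theta$, and the change of measure is applied only to a centered indicator.

## C Extension: Removing the Logarithm

The martingale of Appendix A.2 admits a second estimate, which is sharper for $K\ge5$. It uses the square-root potential of Audibert and Bubeck [15]. Lattimore and Szepesvári [14] used this potential to obtain $\sqrt{2K/T}$ for exact Thompson sampling.

**Proposition 1.** *Lemma 2 and Theorem 1 also hold with first term $\sqrt{(K-1)/T}$.*

*Proof.* By (3), it suffices to show that $\mathbb ES(A^*)\le\sqrt{(K-1)T}$. Fix $a$ and write $s_t=\sqrt{\alpha_t(a)}$ for $t\le T+1$. When $\beta_t(a)>0$, let primes denote conditioning on $\mathcal H_{t-1}$ and $A_t=a$. Since $\mathbb E's_{t+1}^2=s_t^2$, Cauchy–Schwarz gives

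$$\begin{aligned}\mathbb E'\big[s_{t+1}^2(r_t(a)-m_t(a))\big]&=\mathbb E'\big[(s_{t+1}^2-s_t^2)(r_t(a)-\tfrac12)\big]\\&\le\tfrac12\sqrt{\mathbb E'(s_{t+1}-s_t)^2\;\mathbb E'(s_{t+1}+s_t)^2}=s_t\sqrt{\operatorname{Var}'(s_{t+1})}.\end{aligned}$$

Using $\max\{\alpha,\beta\}\ge\sqrt{\alpha\beta}$ and then the law of total variance,

$$\mathbb E_t\big[\mathbb 1\{A^*=a\}\xi_t(a)\big]=\mathbb E_t\big[s_{t+1}^2\xi_t(a)\big]\le\sqrt{\beta_t(a)\operatorname{Var}'(s_{t+1})}\le\sqrt{s_t^2-(\mathbb E_ts_{t+1})^2}.$$

The final bound is trivial when $\beta_t(a)=0$. Put $b_t=\mathbb Es_t$. Factoring the difference of squares and applying Cauchy–Schwarz shows that the right side has expectation at most $\sqrt{b_t^2-b_{t+1}^2}$.

With $\rho_a=\mathbb P(A^*=a)$, we have $b_1^2\le\rho_a\le b_{T+1}$. The sum over $t$ is therefore at most $\sqrt{T(b_1^2-b_{T+1}^2)}\le\sqrt{T\rho_a(1-\rho_a)}$. Finally, $\sum_a\sqrt{\rho_a(1-\rho_a)}\le\sqrt{K-1}$ by Cauchy–Schwarz. $\square$

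## D Related Work

**Thompson Sampling with Sequence Models.** The algorithm and the statement of Theorem 1 are due to [1], and are developed further in [2]. The contextual extension [3] has penalty $\sqrt{2\{\ell(p_\theta)-\ell(p^*)\}}$, where $\ell$ is the loss on the whole table. These analyses rest on the information ratio of [4], as does the recent treatment of finite generation budgets in [16]. Bubeck and Liu [13] analyze exact Thompson sampling in stochastic bandits without information theory, obtaining $14\sqrt{K/T}$.

**Approximate Probability Matching.** The closest precedent for Lemma 2 is Theorem 2 of Qin, Wen, Lu and Van Roy [5]; see also Wen et al. [6]. For linear-Gaussian bandits, Qin et al. split the regret of any policy into an information term and a mismatch between $\alpha_t$ and $\beta_t$. We borrow this plan. Their split has weights $\sqrt{\alpha\beta}$, pays a Hellinger distance and is followed by an information-ratio argument. Ours has weights $\min\{\alpha,\beta\}$, pays total variation with coefficient one and is followed by a union bound.

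**Exponential Moments.** Lemma 1 is a standard device. It underlies the textbook proofs of the sub-Gaussian maximal inequality and of Pinsker's inequality [8], and the last step of Appendix A.3 is a conditional form of the latter. Russo and Zou [11] study sub-Gaussian variables evaluated at a data-dependent index. Exponential supermartingales built from importance-weighted rewards are familiar in adversarial bandits [9, 10]. The cancellation in (2) is the one behind the factor $K$ in [4] and in T. Zhang's decoupling argument [12]. Our contribution is to combine these ideas through the weight $1/\max\{\alpha,\beta\}$, which delivers (2) and (3) together.

## E Discussion

The proof shows where each assumption enters. Lemma 2 needs only bounded rewards, and it holds for any joint law of the table. Exchangeability of $p^*$ is used once, to justify (4). The i.i.d. assumption across actions lets the log likelihood ratio split into $K$ terms of mean $\varepsilon$.

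**Limitations.** Like the original statement, Theorem 1 concerns full imputation and does not cover truncated generation. We have not decided whether the auxiliary transfer inequality of [1] holds with its printed constant for every policy. The regret bound for PS-AR does not depend on that question.
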